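\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\code}{\operatorname{code}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Recognizing Canonical Coin Systems Needs Nearly Quadratic Time Unless Circuit-SAT Has Faster Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coin system $1=c_1<\dots<c_m$ is canonical if the greedy algorithm pays every amount with the fewest coins. Pearson's test decides this in time $m^2\poly(\log c_m)$. We prove that the exponent $2$ cannot be lowered unless the satisfiability of general Boolean circuits can be decided exponentially faster than by exhaustive search. In particular, it is optimal under the Strong Exponential Time Hypothesis. This holds even for systems in which every sum of two coins is paid optimally. The same conditional bound holds for deciding whether a system is tight, that is, has no counterexample below $c_m$. In contrast, if tightness is promised, a randomized algorithm decides canonicity in time $m^{4/3}\poly(\log c_m)$.
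\end{abstract}

\section{Introduction}
Suppose that a mint proposes a coin system $S=\langle c_1,\dots,c_m\rangle$ of integers with $1=c_1<\dots<c_m$. Its users will pay greedily, always handing over the largest coin that fits. The mint would like to know whether this habit ever wastes a coin. We study how long it takes to find out.

\subsection{Problem Statement}
Let $G(x)$ be the number of coins in the greedy representation of $x$.

\begin{definition}
An amount $x$ is a \emph{counterexample} if it is a sum of fewer than $G(x)$ coins. The system is \emph{canonical} if it has no counterexample, and \emph{tight} if it has none below $c_m$.
\end{definition}

For example, consider
\[
\langle1,3,6,9,12,15,18,\ 40,43,46,49,52,\ 80,86,\ 120\rangle .
\]
No sum of two coins is a counterexample. Yet $85=52+18+15$ is paid greedily as $80+3+1+1$. The failure lies in a short gap, from $80$ to $86$, that follows a long one. Our hard instances fail in the same way.

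Coins are written in binary, and time is measured on a random access machine with words of logarithmic length.

\subsection{Related Work}
Chang and Gill \cite{CG} and Kozen and Zaks \cite{KZ} bounded the smallest counterexample, which gives pseudo-polynomial tests. The first polynomial test is due to Pearson.

\begin{theorem}[\cite{Pea}]\label{pearson}
The smallest counterexample, if there is one, has an optimal representation of the following form for some $i\le j<m$: take the greedy representation of $c_{j+1}-1$, discard the coins below $c_i$, and add one coin $c_i$.
\end{theorem}

This leaves $O(m^2)$ candidates, which Pearson checks with $O(m^3)$ arithmetic operations. A greedy representation of $x$ has $O(\log x)$ distinct coins, since each at least halves the remainder. With binary search, the test therefore takes time $m^2\poly(\log c_m)$.

Fewer candidates suffice if something is known about the smaller coins. The classical result is the one-point theorem.

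\begin{theorem}[\cite{MNT,AA}]\label{onepoint}
Let $\langle c_1,\dots,c_{m-1}\rangle$ be canonical and $k=\lceil c_m/c_{m-1}\rceil$. Then $S$ is canonical if and only if $G(kc_{m-1})\le k$.
\end{theorem}

Cai showed that sums of two coins settle the remaining tight systems. The first sentence below is also in \cite{AA}.

\begin{theorem}[\cite{Cai}]\label{cai}
If $S$ is canonical and $m\ge3$, then $\langle c_1,c_2,c_3\rangle$ is canonical. If $S$ is tight, $\langle c_1,c_2,c_3\rangle$ is canonical, and neither $S$ nor $\langle c_1,\dots,c_{m-1}\rangle$ is, then some $c_i+c_j>c_m$ is a counterexample.
\end{theorem}

This gives a quadratic test for tight systems. Cai asked for faster algorithms in both the tight and the general case, and for characterizations with more than five coins. Six coins are treated in \cite{SM,VZ}. We know of no earlier superlinear lower bound, conditional or not, on the time needed to decide canonicity.

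Several ingredients of our proof are borrowed. Splitting the variables of a satisfiability problem into two halves is the method of \cite{W05}, and Abboud et al.\ \cite{AHVW} showed the value of starting from classes richer than CNF formulas. Sums of two coins are the basic tool of \cite{AA,Cai}. That a chain of remainders or greedy choices can simulate a computation is known from \cite{KR,GHI}, and we use the double-rail encoding of \cite{Gol}. The new problem is to make $m$ coins conceal almost $m^2$ such computations while all other tests of optimality succeed.

\subsection{Our Contribution}
Our main result is an unconditional reduction. The size $|\Phi|$ of a circuit counts its inputs and its gates, which have fan-in at most two.

\begin{theorem}\label{main}
For every $\varepsilon>0$ there is a deterministic algorithm that, given a Boolean circuit $\Phi$ with $I$ inputs, runs in time $2^{(1/2+\varepsilon)I}\poly(|\Phi|)$ and outputs a coin system $S$, with coins of $\poly(|\Phi|)$ bits, such that:
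\begin{enumerate}
\item no sum of two coins is a counterexample;
\item if $\Phi$ is unsatisfiable, then $S$ is canonical;
\item if $\Phi$ is satisfiable, then $S$ is not even tight.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Suppose that canonicity, or tightness, can be decided in time $m^{2-\eta}\poly(\log c_m)$ for some $0<\eta<1$. Then Circuit-SAT can be solved in time $2^{(1-\eta/4)I}\poly(|\Phi|)$.
\end{corollary}

This follows by taking $\varepsilon=\eta/8$. We obtain the following picture.
\begin{itemize}
\item Pearson's exponent $2$ is optimal under the Strong Exponential Time Hypothesis \cite{IP}. By Williams' theorem on faster Circuit-SAT algorithms \cite{W13}, a deterministic improvement would also prove $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.
\item The reduction applies to nondeterministic algorithms too. Under the nondeterministic version of the hypothesis \cite{CGI}, no characterization of canonical systems can be verified in time $m^{2-\eta}\poly(\log c_m)$, even with the help of a certificate.
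\item Under the promise of tightness, randomized time $m^{4/3}\poly(\log c_m)$ suffices. This is a short consequence of Theorems~\ref{onepoint} and~\ref{cai} and an algorithm of Bringmann and Nakos.
\end{itemize}

Here is the plan. Let $n=2^{I/2}$. The system $S$ has $n$ special long gaps, one for each assignment to the second half of the inputs. Each is followed by a short gap that holds $n$ critical amounts, one for each assignment to the first half. Paying a critical amount greedily evaluates $\Phi$.

Section II gives two operations that build coin systems with vector values. Section III uses them to construct the hard system, and Section IV gives it integer values. Section V proves Theorem~\ref{main}, and Section VI treats tight systems. Two proofs are in the Appendix.

\section{Coin System with Vector Values}
In this section, coins are integer combinations of symbols $b_1,b_2,\dots$, called \emph{scales}. These vectors are ordered lexicographically, later scales being more significant. The \emph{leading term} $kb_s$ of a nonzero vector is its most significant nonzero term, and $s$ is then the scale of the vector. Each scale is either a \emph{table scale} or a \emph{letter}. Letters come in \emph{blocks} of consecutive scales.

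Our coin sets contain $0$. We write $jC$ for the set of sums of $j$ elements of $C$, and $\lfloor y\rfloor_X$ for the largest element of $X$ not exceeding $y$. A \emph{gap} of $X$ is the difference of two consecutive elements. Every set $X$ below has a largest element and only finitely many elements above any given one of its elements.

\begin{definition}
Let $C$ be a finite set of vectors with least element $0$. A set $X$ is \emph{compatible} with $C$ if:
\begin{enumerate}[(a)]
\item $x+c-\lfloor x+c\rfloor_X\in C$ for all $x\in X$ and $c\in C$;
\item whenever a gap $d$ of $X$ has leading term $kb_s$, we have $d\le kb_s$, and $C$ has coins with leading terms $b_s,2b_s,\dots,kb_s$; if $b_s$ is a letter, $d$ has no other positive coordinate in its block.
\end{enumerate}
We call $C$ \emph{regular} if it is compatible with itself, every nonzero coin is at least its leading term, and a coin whose scale is a letter has no negative coordinate in that letter's block. A set $\Sigma\ni0$ of nonnegative vectors is \emph{admissible} for $C$ if it is closed under addition and $-\Sigma$ is compatible with $C$.
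\end{definition}

If $\Sigma$ is admissible, (a) gives
\begin{equation}\label{down}
c\in C,\ \sigma\in\Sigma,\ \sigma\le c\quad\Longrightarrow\quad c-\sigma\in C .
\end{equation}
Translates and final segments of compatible sets are compatible. Condition (a) survives the deletion of the second smallest element of $X$. By \eqref{down}, it also survives adjoining $0$ to a subset of $-\Sigma$. In these two cases only the new gap has to be checked against (b).

\begin{lemma}\label{sums}
Let $C$ be regular.
\begin{enumerate}[(i)]
\item The greedy representation of $z\in jC$ has at most $j$ nonzero coins. We denote their number by $|z|$.
\item For $y\ge0$, $\lfloor y\rfloor_{jC}$ is the sum of the first $j$ greedy coins of $y$.
\item The gaps of $jC$ satisfy (b).
\end{enumerate}
\end{lemma}
\begin{proof}
Take the lexicographically largest representation $z_1\ge\dots\ge z_j$ of $z$. Suppose that $z_i$ is not the largest coin, and let the gap $d_i$ after it have leading term $kb_s$. By (a), $z_{i+1}<d_i\le kb_s$, so the $b_s$-coefficient of $z_{i+1}$ is less than $k$. If it is positive, then $d_{i+1}\le b_s$ by (b). In either case all later coins have scale below $s$. Hence $z_{i+1}+\dots+z_j<d_i$, and the representation is greedy. This proves (i).

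Greedy sequences are ordered lexicographically like their sums, which gives (ii). Consequently the gap of $jC$ after $z$ is the least of the vectors $d_i-z_{i+1}-\dots-z_j$. By regularity, such a vector inherits (b) from $d_i$. It has the same scale and no larger leading coefficient.
\end{proof}

Our first operation places one system above another.

\begin{lemma}[Product]\label{product}
Let $C$ be regular with largest coin $p$, let $\Sigma$ be admissible for $C$, and let $L\in\Sigma$ and $J\ge1$ satisfy $JL\le p$. Let $Z$ be a regular system on new, higher scales, with largest coin $\hat z>0$. Put
\[
D_j=\{z-\sigma:\ z\in jZ,\ \sigma\in\Sigma,\ \sigma\le(j-|z|)L\},\qquad
C'=C\cup(p+D_J),\qquad \Sigma'=\bigcup_{j\ge0}(j\hat z-D_j).
\]
Then $C'$ is regular, $\Sigma'$ is admissible for $C'$, and each $D_j-j\hat z$ is a final segment of $-\Sigma'$. Moreover, if $X\subseteq-\Sigma\cap[-L,0]$ contains $0$ and is compatible with $C$, then $X\cup Z$ is a subset of $D_1$ compatible with $C'$.
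\end{lemma}
\begin{proof}
Call the elements with a given $z$ the \emph{fibre} over $z$. We show that $D_j$ is compatible with $C'$. Take $z-\sigma\in D_j$ and a coin $z'+c$ of $C'$, where $z'\in JZ$. By \eqref{down}, $c\in C$. If $z'\ne0$, then $c=p-\sigma'$ with $\sigma'\le(J-|z'|)L$. Thus $c\ge|z'|L$ in all cases. Let $k=|z+z'|\le|z|+|z'|$.

If $k\le j$, then $c-\sigma\ge-(j-k)L$. So the floor of the sum lies in the fibre over $z+z'$, and the remainder is in $C$ by admissibility.

If $k>j$, then $z'\neq 0$, and the floor is the sum of the first $j$ greedy coins of $z+z'$. The remainder is $z''+p-\sigma-\sigma'$, where $|z''|=k-j\le J$ and $\sigma+\sigma'\le(J+j-k)L$. This is a coin of $C'$.

A gap of $D_j$ is either a gap of $-\Sigma$, or a gap of $jZ$ minus a nonnegative multiple of $L$. So (b) holds. The same argument applies to $X\cup Z$, using the compatibility of $X$ when $z=z'=0$.

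Since $C$ is regular and $p+D_J$ is a final segment of $C'$ containing all new coins, $C'$ is compatible with itself. The other conditions of regularity are preserved by sums of coins. Finally, $D_j+D_{j'}\subseteq D_{j+j'}$, and $D_j+\hat z$ is a final segment of $D_{j+1}$. This gives the claims about $\Sigma'$.
\end{proof}

Our second operation stores a table. From now on $r\ge2$ is a fixed integer and $N=100r^4$; implied constants may depend on $r$. Given a base $Q\ge2$ and a number of digits $1\le\rho\le r^2$, let $g=Q^\rho$ and
\[
\Delta_t=\{\,i\ge0:\ Q^{\max(t,\ \rho-\lfloor i/(2g)\rfloor)}\text{ divides }i\,\}\qquad(0\le t\le\rho).
\]
Each $\Delta_t$ is closed under addition and contains all multiples of $Q^t$ from $2\rho g$ on. The set $\Delta_\rho$ consists of the multiples of $g$. A \emph{level} is an integer $v\ge1$ with $Ng-v\in\Delta_0$. In particular, all of $1,\dots,(N-2\rho)g$ are levels.

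\begin{lemma}[Table]\label{table}
Let $C$ be regular with largest coin $h$, and let $\Sigma$ be admissible for $C$. For $0\le t\le\rho$, let $X_t(v)$ be a set that depends only on $v\bmod Q^t$, contains $0$, and is compatible with $C$. Suppose that
\[
X_\rho(v)\subseteq\dots\subseteq X_0(v)\subseteq\{-\sigma:\ \sigma\in\Sigma,\ 2\sigma\le h\}.
\]
Take a new table scale $U$. For each level $v$, add to $C$ the coins $vU+h+x$, where
\[
x\in X_t(v)\ \text{ if }Q^t\le v<Q^{t+1}\le g,\qquad
x\in X_\rho(v)\ \text{ if }g\le v<2g,\qquad
x=0\ \text{ if }v\ge2g .
\]
The resulting system is regular, and each $\Delta_tU$ is admissible for it.
\end{lemma}

The levels $g,\dots,2g-1$ hold the table entries. Sums of two coins force copies of these entries to appear at lower levels. The levels thin out gradually near the top, and this keeps the number of copies small. The proof is in the Appendix.

\section{The Hard Coin System}
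In this section, we build a regular system that depends only on $r$ and an integer $w\ge1$. Put $q=2^w$ and $n=q^{r^2}$.

\begin{theorem}\label{size}
The system $\mathcal S$ constructed below is regular and has $O(q^{(r+10)(r+2)})$ coins.
\end{theorem}

We verify the hypotheses of Lemmas~\ref{product} and~\ref{table}, and count the coins, as we go.

\subsection{Readers}
The reader $\mathcal R_\rho$ will let the greedy algorithm extract the bits of a number below $q^\rho$. Its highest scale is $U_\rho$ and its largest coin is $\tau_\rho$. We start with $\mathcal R_0=\{0\}$ and $U_0=\tau_0=0$.

\emph{Stage} $\rho$ introduces a new block of letters
\[
\beta_0<\alpha_1<\beta_1<\dots<\alpha_{2w+1}<\beta_{2w+1}.
\]
Let $Z$ be the set of sums of at most $w+1$ of these letters, with repetition. Its largest element is $\xi=(w+1)\beta_{2w+1}$. The letters together with $0$ form a regular system, so $Z$ is regular by Lemma~\ref{product} with $C=\{0\}$. For a digit $0\le x<q$ with bits $x_1,\dots,x_w$, put
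\[
\code(x)=\alpha_{2w+1}+\sum_{i=1}^w\alpha_{2i-x_i}\ \in Z .
\]

Let $a=2\rho q^{\rho-1}$, and let $\Delta_t$ refer to the previous stage. Apply Lemma~\ref{product} to $\mathcal R_{\rho-1}$ and $Z$, with $\Sigma=\Delta_0U_{\rho-1}$, $L=\rho aU_{\rho-1}$ and $J=6$. This is allowed because $12\rho^2\le N$. The largest coin becomes $h_\rho=6\xi+\tau_{\rho-1}$. For $0\le t<\rho$ put
\[
F_t(u)=\{0\}\cup\{-iU_{\rho-1}:\ i\in ta+(u\bmod q^t)+\Delta_t,\ i\le\rho a\}.
\]
For $\rho=1$, we take $\Sigma=F_0=\{0\}$. We have $F_{t+1}(u)\subseteq F_t(u)$, because their starting values differ by a multiple of $q^t$ that is at least $a$, hence by an element of $\Delta_t$. Also $F_0=-\Sigma\cap[-L,0]$. Each $F_t(u)$ is compatible with $\mathcal R_{\rho-1}$: it is a translated final segment of $-\Delta_tU_{\rho-1}$ with $0$ adjoined, and any new gap is $iU_{\rho-1}$ with $i\le\rho a$.

For $v=x+qu$ with $0\le x<q$, define
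\begin{align*}
X_0(v)&=\{0\}\cup(D_2-3\xi),\\
X_t(v)&=\{0,-\xi\}\cup\bigl(\code(x)-3\xi+(F_{t-1}(u)\cup Z)\bigr)\qquad(0<t<\rho),\\
X_\rho(v)&=\{0,\ \code(x)-3\xi-((\rho-1)a+(u\bmod q^{\rho-1}))U_{\rho-1}\}.
\end{align*}
These sets are nested and lie in $-\Sigma'$. Their elements are at least $-3\xi-2L$, and $6\xi+4L\le h_\rho$. They arise from compatible sets by translating and adjoining $0$. The new gaps are $\xi$, $\xi-\code(x)$, and $3\xi-\code(x)$ plus a multiple of $U_{\rho-1}$, all of which satisfy (b).

Lemma~\ref{table}, with base $q$, $\rho$ digits and scale $U_\rho$, now gives $\mathcal R_\rho$. Note that $-\xi\in X_t(v)$ for every $t<\rho$. For $v=x+qu<q^\rho$, the smaller coin at level $q^\rho+v$ is
\begin{equation}\label{entry}
c_\rho(v)=(q^\rho+v)U_\rho+h_\rho-3\xi+\code(x)-((\rho-1)a+u)U_{\rho-1}.
\end{equation}

We have $|6Z|=\binom{10w+9}{4w+3}=O(q^{10})$. So the product adds $O(q^{\rho+9})$ coins, and $|X_0|=O(q^{\rho+9})$. For $0<t<\rho$ we have $|X_t|=O(q^{10}+q^{\rho-t})$, and these sets are used at fewer than $q^{t+1}$ levels. Hence $|\mathcal R_\rho|=O(q^{\rho+10})$.

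\subsection{The Special Gaps}
Let $A=\mathcal R_{r^2}$. We write $U$ for its highest scale and $P$ for its largest coin, and put
\[
\gamma=nU,\qquad \ell=2r^2+2,\qquad Q=q^r,\qquad a'=(2r+1)Q .
\]
Start with $C_0=A$, $\Sigma_0=\{0,\gamma,2\gamma,\dots\}$ and $L_0=\ell\gamma$.

For $k=1,\dots,r$, let $Z_k$ be a copy of $\mathcal R_r$ on new scales, with highest scale $V_k$ and largest coin $\hat z_k$. It contains the coins $z_k(x)=\hat z_k-(a'-x)V_k$ for $0\le x<Q$. Apply Lemma~\ref{product} to $C_{k-1},\Sigma_{k-1},L_{k-1},Z_k$ with $J_k=r+3-k$, obtaining $C_k$ and $\Sigma_k$. Put
\[
L_k=2\hat z_k-z_k(0)+L_{k-1}\in\Sigma_k .
\]
Comparing leading coefficients gives $J_1L_0\le P$ and
\begin{equation}\label{slots}
iL_k<(i+1)\hat z_k\qquad(0\le i<J_k).
\end{equation}
So each product is allowed, and $2L_r$ is less than the largest coin of $C_r$.

Write $j<n=Q^r$ in base $Q$ as $j_1\cdots j_r$, with $j_r$ least significant. For $0\le t\le r$, define $X_t(j)=Y_r$ by
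\[
Y_{r-t}=-\Sigma_{r-t}\cap[-L_{r-t},0],\qquad
Y_k=\{0\}\cup\bigl(z_k(j_k)-2\hat z_k+(Y_{k-1}\cup Z_k)\bigr)\quad(k>r-t).
\]
There is one exception: for $t=r$ we \emph{delete} $-(\ell-1)\gamma$, the second smallest element of $Y_0$.

By induction and Lemma~\ref{product}, $Y_k$ is a subset of $-\Sigma_k\cap[-L_k,0]$ compatible with $C_k$. The new gaps $2\gamma$ and $(a'-j_k)V_k$ satisfy (b). The inclusion also shows that the sets $X_t(j)$ are nested. Lemma~\ref{table}, with base $Q$, $r$ digits and a last scale $T$, gives $\mathcal S$.

The gap before the smallest coin at level $n+j$ is the \emph{special gap}
\begin{equation}\label{special}
d_j=T-\sum_{k=1}^r\bigl(\hat z_k+(a'-j_k)V_k\bigr)-\ell\gamma ,
\end{equation}
and the gap after that coin is $2\gamma$.

To count the coins, let $\lambda=|\mathcal R_r|$ and $\phi(k,i)=|\Sigma_k\cap[0,iL_k]|$. For $i<J_k$, \eqref{slots} shows that each element counted is $(i+1)\hat z_k-z+\sigma$ with $z\ne0$ and $\sigma\le(i+1-|z|)L_{k-1}$. Thus
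\[
\phi(k,i)\le\sum_{i'=1}^{i+1}\lambda^{i'}\phi(k-1,i+1-i'),\qquad\text{and so}\qquad \phi(k,i)=O(\lambda^{k+i}).
\]
The $k$th product adds $O(\lambda^{k-1+J_k})=O(\lambda^{r+2})$ coins. Also $|X_t(j)|=O(\lambda^{r-t+1})$ and $Q\le\lambda$, so the last table adds $O(\lambda^{r+2})$ coins. This proves Theorem~\ref{size}.

We record some features of $\mathcal S$. Let $b_*$ be the first scale above those of $A$, and let $\ell'=(r+1)\ell$. Group the coins outside $A$ into \emph{runs} that agree on all scales above $A$. By the construction and \eqref{slots}, the $A$-parts of a run are
\[
P,\ P-\gamma,\ \dots,\ P-i\gamma\qquad\text{for some }i\le\ell',
\]
except that a run following a special gap lacks its deleted coin. The run that ends with $b_*+P$ has $i=\ell'$. The largest coin of every run lies in the group $\Lambda$ generated by $P$ and the scales above $A$. Finally, a gap has leading coefficient greater than $1$ only at a table scale or at the last letter of a block.

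\section{Coin System with Integer Values}
In this section, we give the scales integer values that depend on $\Phi$. After adding fewer than $2r^2$ unused inputs, we have $I=2wr^2$. An assignment is then a pair $(v,j)$ of numbers in $[0,n)$.

Call a number \emph{small} if its absolute value has a bound $2^{\poly(w)}|\Phi|$ computable from $r$, $w$ and $|\Phi|$ alone. There are $O(w)$ scales, and the coordinates of coins are small. Let $E$ be a common bound on the small numbers used below, including the coordinates of the differences of vectors that we compare. None of them depends on the values of the scales. Put $M=100E$.

\subsection{Coins That Evaluate the Circuit}
Replace each input and each AND or OR gate by two nodes, one for its value and one for its negation. By De Morgan's laws this gives a monotone circuit on the literals. Add a node that copies the output. The number of true nodes is $\mu+\Phi(v,j)$, where $\mu\ge1$ does not depend on the assignment.

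Number the nodes $1,\dots,H$ so that successors have smaller numbers. Put $\eta_i=1$ for an AND of two distinct nodes and $\eta_i=0$ otherwise. Define the \emph{circuit coins} by
\[
f_1=1,\qquad f_i'=Mf_i-\sum_{i'\text{ a successor of }i}f_{i'},\qquad f_{i+1}=Mf_i',
\]
ending with $f'_H$. For an integer $\nu\ge M$ to be chosen, put
\[
\Theta(v,j)=\nu f'_H+\sum_{i=1}^H(2f_i'+\eta_if_i)-\sum_{i\text{ a true literal}}f_i .
\]

\begin{lemma}\label{circuit}
The circuit coins form a canonical system. In it, $G(\Theta(v,j))$ differs from $\nu+(\mu+\Phi(v,j))M$ by at most $3H$.
\end{lemma}
\begin{proof}
We have $(M-\frac1{10})f_i\le f_i'\le Mf_i$, and $Mf_i-f_i'$ is a sum of fewer than $H<M$ coins. So canonicity follows from Theorem~\ref{onepoint}.

Process the expression for $\Theta$ for $i=H,\dots,1$. If the coefficient of $f_i$ is negative, replace one $f_i'$ by its definition. This subtracts $1$ from the coefficient of each successor, so by induction it happens exactly at the true nodes. In the end, $f_i$ has coefficient $M-1$ or $M-2$ at a true node, and $0$ or $1$ at a false one. Each $f_i'$ has coefficient $1$ or $2$, apart from the term $\nu f'_H$. The terms below any coin sum to less than that coin, so this is the greedy representation.
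\end{proof}

\subsection{Reserves and Deposits}
For $s>1$, let $p_s$ be the largest coin of $\mathcal S$ with scale below $s$. Let $c_s^*$ be $b_s$ plus the largest coin below its block, a table scale counting as its own block. This is a coin, and it lies in $\Lambda$ if $s$ is above $A$.

Consider consecutive coins $c<c^+$ whose gap has leading term $kb_s$. Let $y_0$ be the largest coin with leading term $(k-1)b_s$, or $0$ if $k=1$. Let $\bar c=c^+$ if $s$ is a scale of $A$, and otherwise let $\bar c$ be the largest coin in the run of $c^+$. Define the \emph{defect} $\omega$ of the gap by
\begin{equation}\label{defect}
\bar c-c-y_0=b_s+\omega .
\end{equation}
It involves only scales below $s$ and has no positive coordinate in the block of $s$. If $s$ is above $A$, then $\omega\in\Lambda$. At the scales $b_1$ and $b_*$ we have $\omega=0$.

If $s$ is a scale of $A$, expand $-\omega$ in the basis $\{c^*_{s'}:s'<s\}$. Otherwise use $P$ and those $c^*_{s'}$ with $s'<s$ that are above $A$. These bases are triangular, and the coefficients are small integers. Those in the block of $s$ are nonnegative. Let the \emph{reserve} $R_s$ be $n_0$ times the sum of the basis coins outside that block. For a suitable small $n_0$,
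\begin{equation}\label{reserve}
R_s-\omega\text{ is a sum of a small number of coins of scale below }s.
\end{equation}
All letters of a block have the same reserve.

For a reader with $\bar\rho$ stages and $0\le v<q^{\bar\rho}$, put $v_\rho=\lfloor v/q^{\bar\rho-\rho}\rfloor$ and
\begin{equation}\label{query}
\Omega(v)=\sum_{\rho=1}^{\bar\rho}\Bigl(\pi\tau_\rho+c_\rho(v_\rho)+2\xi-\code(v_\rho\bmod q)+\beta_0+\beta_1+\dots+\beta_{2w}+(w+1)R\Bigr).
\end{equation}
In each term, $\xi$, the letters and the reserve $R$ are those of stage $\rho$. The padding $\pi=O(w)$ depends on the reader. For $Z_r$ it is a large constant times $w$, and it grows by a large constant factor at each step of the list $Z_r,\dots,Z_1,A$. In the last stage of $A$ we omit $\pi\tau_\rho$.

By \eqref{entry}, the dependence on $v$ telescopes: $\Omega(v)=\Omega(0)+vU_{\bar\rho}$. Write $\Omega_k$ for the vector belonging to $Z_k$. For $A$ we get $\Omega(v)=\delta_{n+v}$, where
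\[
\delta_i=iU+h-\xi+z' .
\]
Here $h$ and $\xi$ belong to the last stage of $A$, and $z'$ is a fixed positive vector whose scale is the letter $\beta_{2w}$ of that stage.

Assign the bits of $v$ to the stages of $A$, and the bits of $j_k$ to the stages of $Z_k$, as in \eqref{query}. In a stage, the letter $\beta_{2i-x}$, for $1\le i\le w$ and $x\in\{0,1\}$, stands for the literal saying that the $i$th bit of this stage equals $x$. In $A$, its \emph{deposit} $e_s$ is the coin $f$ of that literal. In $Z_k$, it is the coin $f$ of the opposite literal. All other deposits are $0$. Let $e_A(v)$ and $e_Z(j)$ be the sums of the deposits of the letters that stand for true literals. Put
\[
\theta_*=\nu f'_H+\sum_{i=1}^H(2f_i'+\eta_if_i)-\sum_{i\text{ a literal of the second half}}f_i,\qquad
\theta_j=\theta_*+e_Z(j).
\]
Then $\nu\le\theta_*\le\theta_j\le2\theta_*$ and $\theta_j-e_A(v)=\Theta(v,j)\ge0$.

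\subsection{The Values}
Let $\Omega_*=\sum_k(\Omega_k(0)+\hat z_k+a'V_k)$. Choose a small $n_1$ such that $n_1p_T-\Omega_*-\omega$ has positive $V_r$-coefficient for every defect $\omega$ at scale $T$. Put $p_1=f'_H$, and define the values of the scales in increasing order by
\begin{equation}\label{values}
b_s=M_sp_s-\tilde R_s,
\end{equation}
with the following parameters.
\[
\begin{array}{l|l|l}
\text{scale}&M_s&\tilde R_s\\\hline
b_1&100\nu&0\\
\text{the last letter of }A&2M_0&R_s\\
b_*&M_0&\delta_0\\
T&M_0+2\nu+(\mu-\frac12)M&n_1p_T-\Omega_*+\nu P+\theta_*\\
\text{any other}&M&R_s+e_s
\end{array}
\]
Here $M_0$ is $100$ times the value of $z'$, which is known before $M_0$ is first needed.

It remains to choose $\nu$. The relations \eqref{values} strictly between $b_*$ and $T$ have coefficients that involve only $M$, small numbers and deposits. Substituting them gives, for each defect at scale $T$,
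\begin{equation}\label{crude}
n_1p_T-\Omega_*-\omega=\lambda_1(b_*+P)+\lambda_2P+\lambda_3,
\end{equation}
with integers $\lambda_i$ that do not depend on $\nu$ or $M_0$. The coefficient of $b_*$ grows by a factor of at least $M/2$ from each of these scales to the next, so $\lambda_1>0$. Let $\nu$ be the largest of $M$ and all the $|\lambda_i|$.

By induction, $b_s\ge(M/2)b_{s-1}$. Hence a positive vector of scale $s$ with small coordinates has value at least $b_s/2$, and $b_1/2\ge10\theta_*$. In particular, the values preserve the order of the vectors that we compare, and $M_0\ge1000\theta_*$. From now on we identify vectors with their values.

Let $S$ consist of the circuit coins and the nonzero coins of $\mathcal S$. Its coins have $\poly(|\Phi|)$ bits. Following the construction, they can be listed in time $q^{(r+10)(r+2)}\poly(|\Phi|)$. Since $q^{r^2}=2^{I/2}$, this meets the bound of Theorem~\ref{main} when $r$ is large.

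Put $W_i=P-i\gamma-\delta_0$. The next lemma describes the greedy algorithm of $S$ on the critical amounts. Its proof, in the Appendix, does not assume canonicity.

\begin{lemma}\label{read}
For each $0\le j<n$ there is an integer $N_j\ge M_0$ such that
\begin{enumerate}[(i)]
\item $G(d_j+\delta)=N_j+G(W_\ell-\theta_j+\delta)$ for $0\le\delta<2\gamma$;
\item $G(\delta_{n+v}+\theta_j)-N_j$ differs from $(\Phi(v,j)-\frac12)M$ by at most $3E$, for $0\le v<n$.
\end{enumerate}
\end{lemma}

\section{The Lower Bound}
In this section, we prove Theorem~\ref{main}. Let $S_A$ consist of the circuit coins and the nonzero coins of $A$. Circuit coins count as lying below every scale. We need one more lemma.

\begin{lemma}\label{window}
Suppose that $S_A$ and its subsystem below scale $U$ are canonical, and let $0\le\theta\le2\theta_*$.
\begin{enumerate}[(i)]
\item $G(\delta_v+\theta)<M_0$ for $0\le v<n$.
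\item If $\ell\le i\le\ell'$ and $0\le\delta<2\gamma$, then for some integer $0\le v\le\delta/U$,
\[
G(\delta)\le G(W_i-\theta+\delta)-1+G(\delta_v+\theta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le v<n$, the amount $vU+h-\xi$ is a coin. Paying the rest with ones gives $G(\delta_v+\theta)\le1+z'+\theta<M_0$.

For (ii), write $\delta=\delta_v+\theta+u$ with $0\le u<U$. Since $0<\delta_0+\theta<U$, we have $-1\le v<2n$. Now
\[
W_i-\theta+\delta=P-(in-v)U+u .
\]
By the choice of $\ell$ and $N$, the amount $P-(in-v)U$ is a coin followed by a gap $U$. Hence $G(W_i-\theta+\delta)=1+G(u)$. If $v\ge0$, we are done because $G(\delta)\le G(\delta_v+\theta)+G(u)$.

If $v=-1$, then $U=Mh-R_U$ gives $\delta+Mh=u+(\delta_0+\theta)+R_U$. The canonical subsystem below scale $U$ has largest coin $h$, and $R_U$ is a sum of fewer than $M$ of its coins. Hence $G(\delta)\le G(u)+G(\delta_0+\theta)$, and we take $v=0$.
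\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Claim 1 follows from the regularity of $\mathcal S$, from Lemma~\ref{circuit}, and from the fact that every gap of $\mathcal S$ exceeds $2f'_H$.

Suppose that $\Phi(v,j)=1$. Let $c<c^+$ be the ends of the special gap $d_j$, and let $\delta=\delta_{n+v}+\theta_j<2\gamma$. Then $W_\ell-\theta_j+\delta$ is a coin. By Lemma~\ref{read}(i), the amount $c^++\delta=c+(d_j+\delta)$ is a sum of $N_j+2$ coins. The greedy algorithm takes $c^+$ first, so it uses $1+G(\delta)>N_j+2$ coins by Lemma~\ref{read}(ii). This counterexample is below the largest coin, which proves claim 3.

Now suppose that $\Phi$ is unsatisfiable. We add the scales one at a time and show that each system so obtained is canonical. Assume that the current one is not, and let $x$ be its smallest counterexample. Let $c$ be the largest coin occurring in an optimal representation of $x$, and let $y=x-c$. The optimum for $x$ is $1+G(y)$, and $c$ is not the first greedy coin of $x$. For a contradiction, it suffices to write $x$ as a coin larger than $c$ plus at most $G(y)$ coins.

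If $c$ is a circuit coin, the greedy representation of $x$ by circuit coins is optimal by Lemma~\ref{circuit}. Either it is also the greedy representation in $S$, or it contains $100\nu$ copies of $f'_H$, which can be replaced by $b_1$. Both are impossible.

So $c\in\mathcal S$. Let $d=c^+-c$ be the gap after it, with leading term $kb_s$. Then $y\ge d$. The first greedy coin $y_1$ of $y$ is less than $d$, since otherwise (a) rewrites $c+y_1$ using a larger coin. If $k=1$, then $y_1$ lies below scale $s$ by (b). If $k>1$, then $y_1$ is the coin $y_0$ of \eqref{defect}, and the gap after it is at most $b_s$. In both cases, $y'=y-y_0$ is a sum of at most $G(y)$ coins below scale $s$.

The coins below scale $s$ form a canonical system by induction. Let $G'$ be its greedy count, and put $\zeta=x-\bar c$. By \eqref{defect} and \eqref{values},
\begin{equation}\label{key}
\zeta+M_sp_s=y'+(\tilde R_s-\omega).
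\end{equation}
The last term is a sum of fewer than $M_s$ coins below scale $s$:
\begin{itemize}
\item at $b_1$ it is $0$;
\item at $b_*$ it is $\delta_0$, and Lemma~\ref{window}(i) applies;
\item at $T$ it is $\lambda_1(b_*+P)+(\nu+\lambda_2)P+(\theta_*+\lambda_3)$ by \eqref{crude}, which needs at most $5\theta_*$ coins;
\item at every other scale \eqref{reserve} applies, with at most one more coin for the deposit.
\end{itemize}

If $\zeta\ge0$, then \eqref{key} gives $G'(\zeta)+M_s<G(y)+M_s$. So $x=\bar c+\zeta$ yields the contradiction.

Otherwise $c^+\le x<\bar c$, and $s$ is above $A$. Write $x=(\bar c-i\gamma)+u$ with $1\le i\le\ell'$ and $0\le u<\gamma$. There are three cases.
\begin{enumerate}[(1)]
\item \emph{The amount $\bar c-i\gamma$ is a coin and $b_s\ne b_*$.} Add the coin $b_*+P$ to both sides of \eqref{key}. This gives $G'(b_*+P+\zeta)\le G(y)$. The run of $b_*+P$ has full length, so the left side equals $1+G(u)$. Hence $G(u)<G(y)$, a contradiction.

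\item \emph{The amount $\bar c-i\gamma$ is a coin and $b_s=b_*$.} Here $y=b_*+\zeta=(M_0-1)P+W_i+u$. In $S_A$, adding $\gamma$ never lowers the greedy count: since $P-\gamma$ is a coin, $1+G(z)=G(z+P)\le G(z+\gamma)+1$. Thus
\[
G(y)\ge M_0-1+G(W_{\ell'}+u)\ge G(u).
\]
The last step uses both parts of Lemma~\ref{window}, with $\theta=0$ and $u<nU$. This is a contradiction.

\item \emph{The amount $\bar c-i\gamma$ is a deleted coin.} Then $d=d_j$ for some $j$, and $y=d_j+\delta$ with $0\le\delta<2\gamma$. We have $G(\delta_v+\theta_j)\le N_j$ for all $0\le v<2n$. For $v<n$ this follows from Lemma~\ref{window}(i). For $v\ge n$ it follows from Lemma~\ref{read}(ii), because $\Phi$ is unsatisfiable. By Lemmas~\ref{window}(ii) and~\ref{read}(i),
\[
G(\delta)\le G(W_\ell-\theta_j+\delta)+N_j=G(y).
\]
So $x=c^++\delta$ yields the contradiction.
\end{enumerate}
This proves claim 2.
\end{proof}

\section{Tight Coin System}
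In this section, we show that the promise of tightness allows a subquadratic test.

\begin{theorem}
There is a randomized algorithm that decides whether a given tight coin system is canonical in time $m^{4/3}\poly(\log c_m)$, with error probability at most $1/3$.
\end{theorem}
\begin{proof}
For $m\le4$ use Theorem~\ref{pearson}. Otherwise test three necessary conditions:
\begin{enumerate}
\item $\langle c_1,c_2,c_3\rangle$ is canonical;
\item the inequality of Theorem~\ref{onepoint} holds;
\item $c_i+c_j-c_m$ is a coin whenever it is positive.
\end{enumerate}
Together they are sufficient, by Theorem~\ref{onepoint} if the first $m-1$ coins are canonical, and by Theorem~\ref{cai} if they are not. The first two take time $m\poly(\log c_m)$.

Let $B=\{c_m-c_i:1\le i\le m\}\cup\{c_m\}$. The third condition says that $(B+B)\cap[0,c_m]=B$. Bringmann and Nakos \cite[Corollary 2.10]{BN} give a Las Vegas algorithm that computes such a truncated sumset in expected time $k^{4/3}\poly(\log c_m)$, where $k$ is the size of the output. Run it for three times its bound for $k=m+1$, and accept only if it returns $B$. Markov's inequality bounds the error.
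\end{proof}

\section{Conclusion}
Unless Circuit-SAT has exponentially faster algorithms, the best exponent of $m$ in a running time $m^{O(1)}\poly(\log c_m)$ for recognizing canonical coin systems is $2$. Under the same assumption, establishing tightness is polynomially harder than deciding canonicity once tightness is known.

We have not determined whether tight systems admit a near-linear test. For circuits of polynomial size our coins have $\poly(\log m)$ bits, and it would be interesting to obtain the lower bound with $O(\log m)$ bits.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{table}]
We first check (a) for $-\Delta_tU$. Let $i\in\Delta_t$. Adding a coin of $C$ to $-iU$ does not change the floor. So take a new coin $vU+h+x$. By \eqref{down}, $h+x\in C$. The floor of the sum is $-i'U$, where $i'$ is the least element of $\Delta_t$ with $i'\ge i-v$. The remainder is
\[
v'U+h+x,\qquad v'=v-(i-i').
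\]
It is a coin if $v'=0$ or $v'=v$. So assume $0<v'<v$.

Then $v'$ is a level. Indeed, if $i'=0$, then $Ng-v'=(Ng-v)+i\in\Delta_0$. If $i'>0$, then $v'$ is less than the gap of $\Delta_t$ before $i'$, which is at most $g$. This settles the case $v\ge2g$, where $x=0$.

Let $v<2g$, and put $\kappa(i)=Q^{\max(t,\rho-\lfloor i/(2g)\rfloor)}$. Both $i$ and $i'$ are multiples of $\kappa(i)$, so $v'\equiv v\pmod{\kappa(i)}$. If $i'=0$, then $i=g=\kappa(i)$ and $v'<g$. If $i'>0$, the gap before $i'$ is $\kappa(i'-1)$. This is at most $Q\kappa(i)$, because $i-(i'-1)\le2g$. In both cases $Q^{t'}\le v'<Q^{t'+1}\le g$ for some $t'$ with $Q^{t'}\le\kappa(i)$. Since $v>v'$ and the sets are nested, $x\in X_{t'}(v)=X_{t'}(v')$. So the remainder is a coin.

Next we check (a) for two coins of the new system. If one of them is in $C$, use the regularity of $C$ or the compatibility of the set at the other's level. If both are new and have levels $v,v'<2g$, their sum is
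\[
\bigl((v+v')U+h\bigr)+(h+x+x').
\]
The first term is the floor, and the second is in $C$ by \eqref{down}. Otherwise one coin has level at least $2g$ and equals $NgU+h-iU$ with $i\in\Delta_0$. The part of the sum below scale $U$ is at least $h$, so its floor also lies in $NgU+h-\Delta_0U$. The previous paragraphs then apply with $t=0$.

Every gap of $-\Delta_tU$, and every gap before the first coin of a level, is $kU+x$ with $k\le g$ and $x\le0$. So (b) holds. Finally, each new coin is at least its leading term, since $h+x\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{read}]
\emph{The reader $A$.} We follow the greedy algorithm on $\delta_{n+v}+\theta_j=\Omega(v)+\theta_j$. We claim that, when it reaches stage $\rho$, the remainder consists of:
\begin{itemize}
\item the terms of \eqref{query} for the stages up to $\rho$, with the coefficient of $\tau_\rho$ changed by $O(w)$;
\item $\theta_j$ minus the deposits subtracted so far.
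\end{itemize}
The second part lies in $[0,2\theta_*]$ and does not affect the choice of any coin of $\mathcal S$.

The algorithm first removes the copies of $\tau_\rho$. It then takes $c_\rho(v_\rho)$, because what is left has leading term $2\xi$, while the gap after that coin has leading term $3\xi$. The part of the remainder in the block is now
\[
2\xi-\code(v_\rho\bmod q)+\beta_0+\dots+\beta_{2w}.
\]
By Lemma~\ref{sums}(ii), each coin taken in the block consists of $\tau_{\rho-1}$ and the next $6(w+1)$ letters that a greedy algorithm on single letters would remove. The last coin may have fewer letters. It is still the largest in its fibre, since the padding keeps the part below the block at least $\tau_{\rho-1}$.

If $\alpha_i$ is not in the code, the letter-by-letter algorithm removes $\beta_i$ and moves on. If $\alpha_i$ is in the code, it removes all copies of $\beta_i$ but one, and then starts taking $\alpha_i$. We reach a remainder
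\[
\beta_i-k\alpha_i+\beta_{i-1}+(\text{lower terms}),\qquad 1\le k=O(w),
\]
which is smaller than every coin of scale $b_s=\beta_i$. Substitute $\beta_i=M_sp_s-R_s-e_s$, where $p_s=6(w+1)\alpha_i+\tau_{\rho-1}$. The algorithm takes $M_s-O(1)$ copies of $p_s$. This leaves a nonnegative coefficient $O(w)$ on $\alpha_i$, which is removed next. Call this event a \emph{borrow}. It subtracts $R_s+e_s$ from the lower terms, and otherwise changes them only by a bounded multiple of $\tau_{\rho-1}$.

A stage has exactly $w+1$ borrows, one for each letter of the code. Their reserves cancel the term $(w+1)R$, which proves the claim. Over all stages, the deposits add up to $e_A(v)$, so the final remainder is $\Theta(v,j)$. Of the $r^2(w+1)$ borrows, one has $M_s=2M_0$ and the others have $M_s=M$. By Lemma~\ref{circuit}, up to an error of at most $2E$,
\begin{equation}\label{countA}
G(\delta_{n+v}+\theta_j)=2M_0+\nu+\bigl(r^2(w+1)-1+\mu+\Phi(v,j)\bigr)M .
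\end{equation}

\emph{The readers $Z_k$.} By \eqref{special} and \eqref{values},
\[
d_j+\delta=(M_T-n_1)p_T+\sum_{k=1}^r\Omega_k(j_k)+\bigl(-\nu P-\ell\gamma-\theta_*+\delta\bigr).
\]
This is less than $T$, and the algorithm first takes the $M_T-n_1$ copies of $p_T$. In what follows, the part of the remainder below scale $b_*$ stays between $-2\nu P$ and $-2P$. It is much smaller than $b_*$ in absolute value, so it matters only when the remainder and a coin agree on all scales above $A$.

While the leading scale belongs to $Z_k$, Lemma~\ref{sums}(ii) shows that each greedy coin consists of $J_k$ successive greedy coins of $Z_k$ and the largest coin of $C_{k-1}$. The latter is $P+\sum_{k'<k}J_{k'}\hat z_{k'}$. Subtracting it changes only the coefficient of $P$ and the paddings of the lower readers, which were chosen large enough to absorb these changes. At a borrow, the grouping can take up to $J_k-1$ extra copies of $6(w+1)\alpha_i+\tau_{\rho-1}$, and $p_s$ is now $J_k$ such copies plus the largest coin of $C_{k-1}$. So the analysis of each stage is the same as for $A$. For $k>1$, the last coin taken in $Z_k$ is the largest in its fibre, again because of the padding.

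The $r$ readers thus make $r^2(w+1)$ borrows, each with $M_s=M$, and subtract the deposits $e_Z(j)$. The very last letter of $Z_1$ is $b_*$. It cannot be removed, because the part below it is negative while the $A$-part of every coin is nonnegative. The algorithm instead stops at the largest coin of the preceding fibre. The remainder is
\[
b_*-\nu'P-\ell\gamma-\theta_j+\delta=(M_0-\nu'-1)P+(W_\ell-\theta_j+\delta),
\]
where $\nu'-\nu$ is small and the last term lies in $[0,P)$. The algorithm now takes $M_0-\nu'-1$ copies of $P$.

No choice so far has depended on $\delta$. This proves (i), with $N_j$ equal, up to an error of at most $E$, to
\[
M_T+M_0-\nu+r^2(w+1)M=2M_0+\nu+\bigl(r^2(w+1)+\mu-\tfrac12\bigr)M .
\]
In particular $N_j\ge M_0$. Comparing with \eqref{countA} gives (ii).
\end{proof}

\end{document}
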